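\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem*{remark}{Remark}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Short Proof of the Wang--Zhang Theorem for Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $[n,k]$ linear code is a locally repairable code (LRC) with locality $r$ if
each of its symbols is a linear function of $r$ or fewer other symbols. Assume
$1<r<k\le \frac{rn}{r+1}$, and put $n_1=\lceil\frac{n}{r+1}\rceil$ and
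$n_2=n_1(r+1)-n$. Wang and Zhang bounded the minimum distance of an LRC by means
of an integer program. For $n_1>n_2$ they solved the program and constructed
codes that meet the resulting bound. This paper gives a short, self-contained
proof of both bounds and of the optimality of the construction. The bounds come
from one greedy partition of the repair sets, and no integer program has to be
solved. The optimality for $n_1>n_2$ comes from counting the zeros of a
codeword. This count works over $\F_{q^m}$ for every prime power $q$ and every
$m\ge n_1r-n_2$, which includes the original range $m\ge n_1r$.
\end{abstract}

\section{Introduction}
A storage system that spreads a codeword over $n$ nodes asks two things of the
code. The minimum distance $d$ should be large, since the data survive any $d-1$
node failures. A single lost symbol should also be cheap to rebuild. The second
requirement is measured by the {\it repair locality}
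\cite{gopalan,oggier,papailiopoulos}. An $[n,k]$ linear code is called a
{\it locally repairable code} (LRC) with locality $r$ if every symbol is a linear
function of at most $r$ other symbols.

The two requirements conflict. Gopalan et al.\ \cite{gopalan} proved that
\begin{equation}\label{EqGopalan}
d\le n-k+2-\left\lceil\frac{k}{r}\right\rceil .
\end{equation}
For $(r+1)\mid n$, explicit codes meeting (\ref{EqGopalan}) were given by Tamo
et al.\ \cite{tamo}, by Silberstein et al.\ \cite{silberstein}, and, over small
fields, by Tamo and Barg \cite{tamobarg}. For other lengths equality may be
impossible. Song et al.\ \cite{song} decided this question in several parameter
ranges, and Prakash et al.\ \cite{prakash} sharpened (\ref{EqGopalan}) by a
recursively defined bound.

Wang and Zhang \cite{WZ} found the exact answer in a large range. As in their
paper, we assume throughout that $1<r<k$ and $\frac kn\le\frac r{r+1}$. Put
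\[
n_1=\left\lceil\frac{n}{r+1}\right\rceil,\qquad n_2=n_1(r+1)-n,\qquad
\mu=n_1-n_2 .
\]
When $n_1>n_2$, write $n_1=\lambda\mu+\nu$ with integers $\lambda\ge1$ and
$0\le\nu<\mu$, and put
\begin{equation}\label{EqEta}
\tilde\eta=\min\left\{
\left\lceil\frac{(\lambda+1)(k-1)+1}{(\lambda+1)(r-1)+1}\right\rceil,
\left\lceil\frac{\lambda(k-1)+\nu+1}{\lambda(r-1)+1}\right\rceil\right\}-1 .
\end{equation}
Their theorem says that {\it if $n_1>n_2$, then the largest minimum distance of
an $[n,k]$ LRC with locality $r$, taken over all finite fields, is
$n-k+1-\tilde\eta$.} Since $n_2\le r$, this covers every $r\le\sqrt n-1$.

\subsection{Our Contribution}
We give a simpler proof of the three results that make up \cite{WZ}, under the
same assumptions:
\begin{itemize}
\item the integer programming based bound, for all $n_1$ and $n_2$
(Theorem~\ref{ThmIP});
\item the explicit bound $d\le n-k+1-\tilde\eta$, for $n_1>n_2$
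(Theorem~\ref{ThmExplicit});
\item an explicit code with $d=n-k+1-\tilde\eta$, for $n_1>n_2$
(Theorem~\ref{ThmCode}). The field is $\F_{q^m}$ with any $m\ge n_1r-n_2$,
whereas \cite{WZ} asks for $m\ge n_1r$.
\end{itemize}
The proofs use only linear algebra and the fact that a nonzero polynomial has no
more roots than its degree. Two steps account for the simplification.

The first concerns the upper bounds. In \cite{WZ} the repair sets are made into a
minimal cover by sets of equal size, the cover is reduced to $n_1$ sets by
exchanging elements, and its connected components are encoded in a max--min
program. That program is then solved by a two-case argument by contradiction. We
replace all of this by Lemma~\ref{LemChain}. Call a sequence of repair sets a
{\it chain} if its first $j$ terms cover at most $jr+1$ coordinates for every
$j$. If longest chains are removed one after another from $n_1$ repair sets, then
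nothing is left after $\max\{\mu,1\}$ steps. The bounds follow by taking the
first few chains.

The second concerns the construction. In \cite{WZ} the rank of an arbitrary set
of $k+\tilde\eta$ evaluation points is estimated, which takes two appendices. We
look only at the zero set of a codeword. Such a set is closed under local
repair, and this removes the case distinctions. The bound and the construction
then reduce to the same inequality, the one in Lemma~\ref{LemEta}.

\subsection{Related Work}
Several ingredients are borrowed. Regenerating sets and Lemma~\ref{LemDist} are
due to Wang and Zhang \cite{WZreg}, and refine the argument of \cite{gopalan}. We
include a proof for completeness. Chains are a relaxation of the connected
collections in \cite{WZ}: a chain may pass to a disjoint set if earlier overlaps
have left room for it. The use of Gabidulin codes \cite{gabidulin} for LRCs comes
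from \cite{silberstein}. The pattern of overlapping repair sets in
Construction~\ref{Cnst} is that of \cite{WZ}. Only its description and analysis
are different here.

The closest alternative to the proof in \cite{WZ} is due to Khabbazian
\cite{khabbazian}; see also the later version with M\'edard \cite{KM}. By a
series of transformations of Tanner graphs, he shows that attaining
(\ref{EqGopalan}) is equivalent to an extremal problem on multigraphs with $n_1$
vertices and $n_2$ edges. He points out that forests with trees of nearly equal
order then recover the case $n_1>n_2$. His equivalence also covers $n_1\le n_2$,
where we prove only an upper bound. As a route to the theorem above, it requires
the reduction, the solution of the extremal problem, and a random choice of the
code. Our argument works directly on the repair sets and keeps the code explicit.

Zhang, Wang and Ge \cite{ZWG} solved the integer program for $n_1\le n_2$. The
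estimate they obtain reappears as Proposition~\ref{PropPhi}(i). Related bounds
and constructions for $(r,\delta)$-locality were given by Westerb\"ack et al.\
\cite{westerback} and by Cai et al.\ \cite{cai}.

\subsection{Organization}
Section~\ref{SecReg} recalls how small unions of repair sets limit the distance.
Section~\ref{SecBounds} proves the chain lemma and deduces the integer
programming based bound. The explicit bound is proved in
Section~\ref{SecExplicit} and is attained in Section~\ref{SecCode}.
Section~\ref{SecConclusion} closes the paper.

\section{Regenerating Sets and Locally Repairable Codes}\label{SecReg}
Write $[n]=\{1,\dots,n\}$. The definition of $\mu$ and the assumption
$n-k\ge\frac{n}{r+1}$ give
\begin{equation}\label{EqParam}
n=n_1r+\mu\qquad\text{and}\qquad k\le n-n_1=(r-1)n_1+\mu .
\end{equation}
Until Section~\ref{SecCode}, $\mathcal C$ is an $[n,k,d]$ LRC with locality $r$
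over an arbitrary finite field, with generator matrix
$(\vec g_1,\dots,\vec g_n)$.

\begin{definition}[\cite{WZreg}]
A regenerating set of a coordinate $p$ is a set $R\subseteq[n]$ containing $p$
for which $\vec g_p$ lies in the span of $\{\vec g_j:j\in R\setminus\{p\}\}$.
Regenerating sets $R_1,\dots,R_x$ of coordinates $p_1,\dots,p_x$ have a
nontrivial union if $p_j\notin R_1\cup\dots\cup R_{j-1}$ for every $j$. The
least size of such a union of $x$ sets is denoted by $\Phi(x)$.
\end{definition}

Fewer than $n_1$ sets of size at most $r+1$ cannot cover $[n]$. We can therefore
choose, $n_1$ times in succession, a coordinate not yet covered and a
regenerating set of size at most $r+1$ for it. {\it Fix the family $\mathcal S$
of $n_1$ distinct sets obtained in this way.} It need not cover $[n]$. Any of its
subfamilies, listed in the order of selection, has a nontrivial union. Hence
\begin{equation}\label{EqSub}
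\Phi(x)\le\Big|\bigcup_{R\in\mathcal I}R\Big|
\qquad\text{for all }\mathcal I\subseteq\mathcal S\text{ with }|\mathcal I|=x .
\end{equation}

\begin{lemma}[\cite{WZreg}]\label{LemDist}
If $1\le x\le n_1$ and $\Phi(x)\le k-1+x$, then $d\le n-k+1-x$.
\end{lemma}
\begin{proof}
Let $U=R_1\cup\dots\cup R_x$ be a nontrivial union of size $\Phi(x)$, and let
$P=\{p_1,\dots,p_x\}$. The $p_i$ are distinct, so $|U\setminus P|\le k-1$. Since
$n-x\ge k$ by (\ref{EqParam}), we can enlarge $U\setminus P$ to a set of exactly
$k-1$ coordinates outside $P$. Some nonzero codeword vanishes on this set. It
then vanishes at $p_1,\dots,p_x$ in turn, because
$R_i\setminus\{p_i\}\subseteq(U\setminus P)\cup\{p_1,\dots,p_{i-1}\}$. Its weight
is thus at most $n-(k-1)-x$.
\end{proof}

\section{Upper Bounds on the Minimum Distance}\label{SecBounds}
By (\ref{EqSub}) and Lemma~\ref{LemDist}, the task is to find $x$ members of
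$\mathcal S$ with a small union.

\subsection{From Regenerating Sets to Chains}
\begin{definition}
A chain of length $t\ge1$ is a sequence of $t$ distinct members of $\mathcal S$
such that, for every $j\in[t]$, the first $j$ terms cover at most $jr+1$
coordinates.
\end{definition}

In particular, each member of $\mathcal S$ is a chain of length one.

\begin{lemma}\label{LemChain}
The family $\mathcal S$ can be partitioned into at most $\max\{\mu,1\}$ chains.
\end{lemma}
\begin{proof}
Let $A_1$ be a longest chain, let $A_2$ be a longest chain among the remaining
sets, and continue until $A_1,\dots,A_s$ exhaust $\mathcal S$. Let $t_i$ be the
length of $A_i$, and let $U_i$ be the union of its terms. We may assume $s\ge2$.

{\it The sets $U_i$ are pairwise disjoint.} Suppose that $i<j$ and that a term
$R$ of $A_j$ meets $U_i$. Then $R$ adds at most $r$ coordinates to $U_i$, so
$A_i$ followed by $R$ is a chain. This contradicts the choice of $A_i$.

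{\it Each $U_i$ has exactly $t_ir+1$ elements.} Otherwise $|U_i|\le t_ir$, and
then $A_i$ followed by $A_j$ is a chain for every $j\ne i$. Taking $j=1$ if
$i>1$, and $j=2$ if $i=1$, gives a chain longer than $A_1$, a contradiction.

It follows that $n_1r+s=\sum_{i=1}^s|U_i|\le n=n_1r+\mu$, so $s\le\mu$.
\end{proof}

\subsection{From Chains to an Estimate of $\Phi(x)$}
When $n_1>n_2$, define for integers $l$
\[
T(l)=\min\{(\lambda+1)l,\ \lambda l+\nu\}.
\]
This function is strictly increasing, with $T(0)=0$ and $T(\mu)=n_1$. To see its
meaning, split $[n_1]$ into its residue classes modulo $\mu$. There are $\nu$
classes of size $\lambda+1$, and the others have size $\lambda$. So for
$0\le l\le\mu$,
\begin{equation}\label{EqClasses}
\text{any $l$ of these classes contain at most $T(l)$ elements in total.}
\end{equation}

\begin{proposition}\label{PropPhi}
Let $1\le x\le n_1$.
\begin{itemize}
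\item[(i)] If $n_1\le n_2$, then $\Phi(x)\le xr+1$.
\item[(ii)] If $n_1>n_2$, then $\Phi(x)\le xr+l$ for every integer $l$ with
$x\le T(l)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By Lemma~\ref{LemChain}, all of $\mathcal S$ forms one chain. Apply
(\ref{EqSub}) to its first $x$ terms.

(ii) Since $T(0)<x\le T(\mu)$, we have $l\ge1$ and may assume $l\le\mu$. Let
$t_1\ge\dots\ge t_\mu$ be the lengths of the chains in Lemma~\ref{LemChain},
padded with zeros if necessary. Their sum is $n_1$. If $t_l\ge\lambda+1$, then
$t_1+\dots+t_l\ge(\lambda+1)l$. If $t_l\le\lambda$, then
$t_1+\dots+t_l\ge n_1-(\mu-l)\lambda=\lambda l+\nu$. In either case the $l$
longest chains have at least $T(l)\ge x$ terms. Choose initial segments of these
chains with exactly $x$ terms in total. They cover at most $xr+l$ coordinates,
and (\ref{EqSub}) applies.
\end{proof}

\subsection{The Integer Programming Based Bound}
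The general bound of \cite{WZ} now follows by exhibiting one feasible point of
the program. It is not used in later sections. For $1\le x\le n_1$ let
\[
\Psi(x)=\max_{\substack{s,\,t_1,\dots,t_s\\ a_1,\dots,a_s}}\ \
\min_{l,\,h_1,\dots,h_l}\Big(xr+1-\sum_{i=1}^{l-1}(a_{h_i}-t_{h_i})\Big).
\]
The maximum is over integers $s\ge1$, $t_i\ge1$ and $a_i\ge t_i-1$ with
$\sum_i t_i=n_1$ and $\sum_i a_i=n_2$. The minimum is over $l\ge1$ and distinct
$h_1,\dots,h_l\in[s]$ with
$t_{h_1}+\dots+t_{h_{l-1}}<x\le t_{h_1}+\dots+t_{h_l}$.

\begin{theorem}[{\cite[Theorem 12]{WZ}}]\label{ThmIP}
Let $1<r<k\le\frac{rn}{r+1}$. Every $[n,k,d]$ LRC with locality $r$ satisfies
$\Phi(x)\le\Psi(x)$ for $1\le x\le n_1$, and
\[
d\le n-k+1-\eta,\qquad\text{where }\eta=\max\{x\in[n_1]:\Psi(x)-x<k\}.
\]
\end{theorem}
\begin{proof}
If $n_1\le n_2$, the point $s=1$, $t_1=n_1$, $a_1=n_2$ is feasible, and its inner
minimum is $xr+1$. If $n_1>n_2$, take $s=\mu$, let the $t_i$ be the sizes of the
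classes in (\ref{EqClasses}), and let $a_i=t_i-1$. This point is feasible because
$\sum_i a_i=n_1-\mu=n_2$. The expression being minimized equals $xr+l$, and every
admissible $l$ satisfies $x\le T(l)$ by (\ref{EqClasses}).

In both cases Proposition~\ref{PropPhi} shows that the inner minimum is at least
$\Phi(x)$. Hence $\Phi(x)\le\Psi(x)$. The number $\eta$ exists because
$\Psi(1)-1=r<k$, and Lemma~\ref{LemDist} with $x=\eta$ gives the bound on $d$.
\end{proof}

\section{Explicit Bound for the Case $n_1>n_2$}\label{SecExplicit}
We first restate the definition (\ref{EqEta}) in terms of $T$.

\begin{lemma}\label{LemEta}
Let $n_1>n_2$. For every integer $x$,
\begin{equation}\label{EqKey}
x\le\tilde\eta\quad\Longleftrightarrow\quad x\le T\big(k-1-(r-1)x\big).
\end{equation}
Moreover, $1\le\tilde\eta<n_1$.
\end{lemma}
\begin{proof}
For integers $a$ and $b>0$, the inequality $x\le\lceil\frac{a+1}{b}\rceil-1$
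means $bx\le a$. So $x\le\tilde\eta$ means
\[
\big((\lambda+1)(r-1)+1\big)x\le(\lambda+1)(k-1)
\quad\text{and}\quad
\big(\lambda(r-1)+1\big)x\le\lambda(k-1)+\nu .
\]
With $l=k-1-(r-1)x$, these read $x\le(\lambda+1)l$ and $x\le\lambda l+\nu$. This
proves (\ref{EqKey}). For $x=1$ we have $l=k-r\ge1$, so $T(l)\ge1$ and
$\tilde\eta\ge1$. For $x=n_1$ we have $l<\mu$ by (\ref{EqParam}), so $T(l)<n_1$
and $\tilde\eta<n_1$.
\end{proof}

\begin{theorem}[{\cite[Theorem 14]{WZ}}]\label{ThmExplicit}
Let $1<r<k\le\frac{rn}{r+1}$ and $n_1>n_2$. Every $[n,k,d]$ LRC with locality $r$
satisfies
\[
d\le n-k+1-\tilde\eta .
\]
\end{theorem}
\begin{proof}
Put $x=\tilde\eta$ and $l=k-1-(r-1)x$. By Lemma~\ref{LemEta}, $1\le x<n_1$ and
$x\le T(l)$. Proposition~\ref{PropPhi}(ii) gives $\Phi(x)\le xr+l=k-1+x$, and
Lemma~\ref{LemDist} completes the proof.
\end{proof}

\section{Code Construction When $n_1>n_2$}\label{SecCode}
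In this section $n_1>n_2$, $q$ is any prime power, and $m\ge n_1r-n_2=n-n_1$.

\subsection{Linearized Polynomials}
Let $\mathcal L$ be the $k$-dimensional space over $\F_{q^m}$ of the polynomials
\[
f(X)=u_0X+u_1X^q+\dots+u_{k-1}X^{q^{k-1}},\qquad u_i\in\F_{q^m}.
\]
Each $f\in\mathcal L$ acts on $\F_{q^m}$ as an $\F_q$-linear map. A nonzero $f$
has at most $q^{k-1}$ roots, so {\it it vanishes on at most $k-1$ elements of any
$\F_q$-linearly independent set.}

\subsection{An Explicit Code Construction}
The evaluation points are the entries of an $n_1\times r$ array whose row sums
repeat with period $\mu$, together with these $\mu$ sums.

\begin{construction}\label{Cnst}
Choose $\mu+(r-1)n_1=n-n_1$ elements
\[
\gamma_h\quad(0\le h<\mu),\qquad\omega_{i,j}\quad(i\in[n_1],\ j\in[r-1])
\]
of $\F_{q^m}$ that are linearly independent over $\F_q$. For instance, take
$1,\theta,\dots,\theta^{n-n_1-1}$, where $\F_{q^m}=\F_q(\theta)$. For each
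$i\in[n_1]$ define $\omega_{i,r}$ by
\begin{equation}\label{EqRow}
\omega_{i,1}+\dots+\omega_{i,r}=\gamma_{i\bmod\mu},
\end{equation}
and call $\{\omega_{i,1},\dots,\omega_{i,r}\}$ the $i$th {\it row}. Let $\Omega$
consist of the $n_1r+\mu=n$ points $\omega_{i,j}$ and $\gamma_h$, which are
distinct since $r\ge2$. The code is
\[
\mathcal C=\{(f(\omega))_{\omega\in\Omega}:f\in\mathcal L\}.
\]
\end{construction}

\begin{example}
Take $n=8$, $k=4$ and $r=2$. Then $n_1=3$, $\mu=2$, $\lambda=\nu=1$ and
$\tilde\eta=2$. Over $\F_{2^5}=\F_2(\theta)$ we may use $\gamma_1=1$,
$\gamma_0=\theta$ and the rows
\[
\{\theta^2,\,1+\theta^2\},\qquad\{\theta^3,\,\theta+\theta^3\},\qquad
\{\theta^4,\,1+\theta^4\}.
\]
By the next theorem the distance is $3$. The example with these parameters in
\cite{WZ} is over $\F_{2^6}$.
\end{example}

\begin{theorem}[{cf.\ \cite[Theorem 18]{WZ}}]\label{ThmCode}
Let $1<r<k\le\frac{rn}{r+1}$, $n_1>n_2$ and $m\ge n_1r-n_2$. Then
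Construction~\ref{Cnst} gives an $[n,k]$ LRC over $\F_{q^m}$ with locality $r$
and minimum distance
\[
d=n-k+1-\tilde\eta .
\]
\end{theorem}
\begin{proof}
Applying $f\in\mathcal L$ to (\ref{EqRow}) gives
$f(\omega_{i,1})+\dots+f(\omega_{i,r})=f(\gamma_{i\bmod\mu})$. These parity checks
have weight $r+1$, and they involve every coordinate because $\mu\le n_1$. So
$\mathcal C$ has locality $r$.

Let $f\ne0$, and let $Z$ be its set of zeros in $\Omega$. Suppose that $Z$
contains exactly $x$ complete rows and exactly $l$ of the points $\gamma_h$. If
$Z$ contains row $i$, then it contains $\gamma_{i\bmod\mu}$. The indices of the
$x$ rows therefore lie in $l$ residue classes, and (\ref{EqClasses}) gives
$x\le T(l)$.

Delete from $\Omega$ one point of each row, choosing it outside $Z$ whenever
possible. By (\ref{EqRow}), the remaining $n-n_1$ points have the same
$\F_q$-span as $\Omega$. That span has dimension $n-n_1$, so they are linearly
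independent. Exactly $|Z|-x$ of them are zeros of $f$, whence $|Z|-x\le k-1$.
Thus
\[
xr+l\le|Z|\le k-1+x .
\]
This gives $l\le k-1-(r-1)x$, and so $x\le T(l)\le T(k-1-(r-1)x)$. By
(\ref{EqKey}), $x\le\tilde\eta$. We conclude that
\[
|Z|\le k-1+\tilde\eta<k+n_1\le n .
\]
So every nonzero $f$ gives a nonzero codeword, of weight at least
$n-k+1-\tilde\eta$. Hence $\mathcal C$ has dimension $k$ and
$d\ge n-k+1-\tilde\eta$. Theorem~\ref{ThmExplicit} gives equality.
\end{proof}

\begin{remark}
Theorem~\ref{ThmCode} also covers the particular code of \cite{WZ}. That code
starts from a generator matrix $(\vec x_0,\dots,\vec x_r)$ of an $[r+1,r]$ MDS
code over $\F_q$ and a codeword $(1,c_1,\dots,c_r)$. Its points form $\mu$ trees
lying in independent subspaces, $\nu$ of them with $\lambda+1$ branches and the
rest with $\lambda$. Each tree has one block of $r$ coordinates per branch. Its
root $\vec\alpha_0$ equals $\vec x_0$ in every block. For $j\in[r]$, the point
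$\vec\alpha_{i,j}$ of branch $i$ equals $\vec x_j$ in block $i$ and $c_j\vec x_0$
in the other blocks.

Write $\vec x_0=\sum_{j=1}^re_j\vec x_j$, where all $e_j\in\F_q$ are nonzero by
the MDS property. Then $\sum_je_jc_j=1$, so
$\sum_je_j\vec\alpha_{i,j}=\vec\alpha_0$. Next consider a linear relation among
$\vec\alpha_0$ and the $\vec\alpha_{i,j}$ with $j<r$. In block $i$ it becomes a
relation among the independent vectors $\vec x_0,\dots,\vec x_{r-1}$, so each
$\vec\alpha_{i,j}$ has coefficient zero, and the relation is trivial. Hence the
roots and the points $e_j\vec\alpha_{i,j}$ are an instance of
Construction~\ref{Cnst}, with the branches as rows. The factors $e_j$ only
rescale coordinates of the code.
\end{remark}

\section{Conclusions}\label{SecConclusion}
For $1<r<k\le\frac{rn}{r+1}$ and $n_1>n_2$, Theorems~\ref{ThmExplicit}
and~\ref{ThmCode} recover the optimal distance $n-k+1-\tilde\eta$ found by Wang
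and Zhang. The proof also explains the formula. In any LRC with these parameters,
$n_1$ repair sets fall into at most $\mu$ chains. The most favorable case is that
of $\mu$ chains of nearly equal length, and an array with periodic row sums
realizes it. For $n_1\le n_2$ the chain lemma still yields the integer programming
based bound, but we make no claim of tightness there. The exact distance in that
range is tied to hard problems of extremal graph theory \cite{khabbazian,KM}.

\end{document}
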